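# A Short Proof of the Robust Lasso Rate for Generalized Linear Models with Temporally Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han, Tsay and Wu showed that the Lasso applied to truncated data estimates a sparse generalized linear model from a heavy-tailed time series at the i.i.d. rate, up to a factor $\log n$. We give a short, self-contained proof of their theorem. Its probabilistic part is an induction on the sample size, which replaces a Cantor-type blocking argument and yields a Bernstein inequality with no logarithmic factor. Its deterministic part is one Taylor expansion followed by convexity. The same argument proves their theorem on linear regression, requires only four moments of the covariates, and removes the factor $\log n$ from both rates.

*Keywords:* Bernstein inequality, functional dependence measure, generalized linear model, Lasso, truncation.

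## 1. Introduction

Regression problems in finance and neuroscience often combine many covariates, heavy tails and serial dependence. An inexpensive remedy for heavy tails is to truncate each variable before running the Lasso. For independent observations with four moments, this procedure attains the sub-Gaussian rate, as shown by [2] for linear regression and by [16] for generalized linear models (GLMs).

Han, Tsay and Wu [3] carried the theory over to nonlinear time series. Their main result on the robust procedure, Theorem 3.3 of [3], bounds the $\ell_2$ error for an $s$-sparse GLM by a multiple of $(\log n)\sqrt{s(\log p)/n}$. Theorem 4.1 of [3] is its counterpart for weakly sparse linear regression. These are the two theorems we reprove. The results of [3] on the untruncated Lasso and on support recovery are not treated here.

The deepest step in [3] is quoted from [15]. It is a Bernstein inequality with an extra factor $(\log n)^2$, obtained by the recursive Cantor-type blocking of [7]; see [13] for a recent account. The closest improvement we know is [6], which removes the logarithm for bounded Lipschitz functions of *linear* processes and therefore does not cover the setting of [3]. On top of this inequality, [3] estimates the score and the Hessian term by term, verifies local restricted strong convexity, and invokes a cone property from [8] and a Bregman divergence lemma from [1]. Linear regression is handled separately, through [2].

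We simplify the argument in three places.

1. The blocking is replaced by an induction on $n$ that uses only independence and the triangle and Cauchy–Schwarz inequalities (Theorem A.1).
2. The estimates for the score, the Hessian and the Taylor remainder become instances of one statement about truncated means (Lemma A.1).
3. The error bounds are read directly from the penalized objective, with no cone, subgradient or Bregman divergence. This step covers exact and weak sparsity together.

The proofs use no result from the papers cited.

Sections 2 and 3 give the model and the results, Section 4 specializes them to linear regression, and Section 5 concludes. Appendix A proves the concentration inequalities and Appendix B the theorems.

### 1.1. Notation

We write $|x|_q$ for the $\ell_q$ norm of a vector, $|\cdot|_\infty$ also for the largest absolute entry of a matrix, and $\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q}$. Minimum and maximum are denoted by $\wedge$ and $\vee$. The relation $x\asymp y$ means that $x/y$ lies between two fixed positive constants. Throughout, $n\ge3$, $p\ge2$, and $a>0$ is an arbitrary fixed exponent.

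The letters $c,C,C_0,C_1,\dots$ denote positive constants. They depend only on $a$, on $|r'(0)|$ for the function $r$ below, and on the constants in the hypotheses. They never depend on $n$, $p$ or the sparsity level, and $C$ may change from line to line.

## 2. The Model

### 2.1. Generalized linear models and the loss function

The data are $W_i=(W_{i0},\dots,W_{ip})=(Y_i,X_i)$, $1\le i\le n$, with response $Y_i\in\mathbb R$ and covariates $X_i\in\mathbb R^p$. In a GLM with canonical link and cumulant function $r$, the loss is $r(z)-yz$ and $\mathbb E(Y_i\mid X_i)=r'(X_i^\top\beta^*)$. We use this relation only through its consequence

$$
\mathbb E\big[\{r'(X_i^\top\beta^*)-Y_i\}X_i\big]=0. \tag{1}
$$

### 2.2. Robust Lasso estimator

Let $T_\tau(x)=\operatorname{sgn}(x)(|x|\wedge\tau)$. Given thresholds $\tau$ and $\tau'$, put $\widetilde X_{ij}=T_\tau(X_{ij})$, $\widetilde Y_i=T_{\tau'}(Y_i)$ and $\widetilde W_i=(\widetilde Y_i,\widetilde X_i)$. The estimator is

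$$
\hat\beta\in\arg\min_\beta\{\mathcal R_n(\beta)+\lambda|\beta|_1\},\qquad
\mathcal R_n(\beta)=\frac1n\sum_{i=1}^n\{r(\widetilde X_i^\top\beta)-\widetilde Y_i\widetilde X_i^\top\beta\}. \tag{2}
$$

In [3], $\tau'=\infty$ for GLMs and $\tau'\asymp\tau$ for linear regression. Each error bound below asserts that a minimizer exists and that every minimizer satisfies the bound.

## 3. Asymptotic Properties

### 3.1. High dimensional time series

Let $\varepsilon_0'$ and $\varepsilon_i$, $i\in\mathbb Z$, be i.i.d. A process is *causal* if $Z_i=g(\dots,\varepsilon_{i-1},\varepsilon_i)$ for a fixed measurable $g$. Let $Z_{i,\{0\}}$ be $Z_i$ with $\varepsilon_0$ replaced by $\varepsilon_0'$. The functional dependence measure of [12] is

$$
\delta_{k,q}(Z)=\|Z_k-Z_{k,\{0\}}\|_q,\qquad k\ge0.
$$

The hypotheses of [3] are phrased through the norms

$$
\|Z_\cdot\|_{q,\mathrm{GMC}}=\sup_{m\ge0}\rho^{-m}\sum_{k\ge m}\delta_{k,q}(Z),\qquad
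\|Z_\cdot\|_{\psi_\nu}=\sup_{q\ge2}q^{-\nu}\sum_{k\ge0}\delta_{k,q}(Z),
$$

where $0<\rho<1$ and $\nu>0$.

### 3.2. Assumptions

**Assumption 1.** *The process $(W_i)$ is causal. For some $K>0$ and $0<\rho<1$,*

$$
\|W_{0j}\|_4\le K,\qquad \delta_{k,4}(W_{\cdot j})\le K\rho^k\qquad(0\le j\le p,\ k\ge0).
$$

**Assumption 2.** *For all real $z,z'$, we have $0\le r''(z)\le M_2$ and $|r''(z)-r''(z')|\le M_3|z-z'|$.*

**Assumption 3.** *Equation (1) holds, $|\beta^*|_1\le L$, and the smallest eigenvalue of $H=\mathbb E[r''(X_0^\top\beta^*)X_0X_0^\top]$ is at least $\kappa>0$.*

**Remark 3.1.** The hypotheses of Theorem 3.3 of [3] imply these assumptions. They bound the moments and GMC norms of order six for the covariates and of order four for the response. This gives Assumption 1, since $\delta_{k,4}(Z)\le\rho^k\|Z_\cdot\|_{q,\mathrm{GMC}}$ for $q\ge4$. Assumptions 2 and 3 are among the hypotheses there, with $r''\ge0$ expressing convexity of the loss. We do not need the further conditions that $r'$ be bounded, that $\mathbb EX_i=0$, or that $\mathbb EX_iX_i^\top$ have bounded operator norm.

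The common rate $\rho$ is printed in [3] as the minimum of coordinatewise rates $\rho_j$. We read it as their maximum, because the proofs there require $\rho\ge\rho_j$ for every $j$.

### 3.3. Rate of convergence for the robust procedure

We begin with comparable thresholds. For a fixed $A\ge1$, suppose that

$$
1\le\tau\le A(n/\log p)^{1/4},\qquad \tau/A\le\tau'\le A\tau. \tag{3}
$$

Define the radius $\eta=1/\tau$ if $M_3>0$, and $\eta=1$ if $M_3=0$.

**Lemma 3.1.** *Under Assumptions 1–3 and (3), with probability at least $1-p^{-a}$,*

$$
\mathcal R_n(\beta^*+\Delta)-\mathcal R_n(\beta^*)\ge\frac\kappa2|\Delta|_2^2-\frac{C_0}{\tau^2}|\Delta|_1
\qquad\text{for all }|\Delta|_1\le\eta. \tag{4}
$$

We measure sparsity by the capped $\ell_1$ quantity $s_\lambda=\sum_{j=1}^p\big(1\wedge(|\beta_j^*|/\lambda)\big)$, as in [14].

**Theorem 3.1.** *Suppose Assumptions 1–3 and (3) hold. There are constants $c,C$ such that, if $\lambda\ge2C_0\tau^{-2}$ and $s_\lambda\lambda\le c\eta$, then with probability at least $1-p^{-a}$,*

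$$
|\hat\beta-\beta^*|_2^2\le Cs_\lambda\lambda^2,\qquad |\hat\beta-\beta^*|_1\le Cs_\lambda\lambda. \tag{5}
$$

A light-tailed response is rarely changed by truncation, so Theorem 3.1 transfers to the GLM estimator of [3].

**Theorem 3.2.** *Suppose Assumptions 1–3 hold, $\beta^*$ has at most $s$ nonzero entries, and $\|Y_\cdot\|_{\psi_\nu}\le K'$. Let $u\ge\sqrt{(\log p)/n}$, $\tau\asymp u^{-1/2}$ and $\tau'=\infty$. There are constants $C_1,C_2,C$, independent of $u$, such that if $\lambda=C_1u$ and*

$$
\{(\log n)^{2\nu}+s^2\}\,u\le C_2, \tag{6}
$$

*then with probability at least $1-n^{-a}-p^{-a}$,*

$$
|\hat\beta-\beta^*|_2^2\le Csu^2,\qquad |\hat\beta-\beta^*|_1\le Csu.
$$

Substituting $u=(\log n)\sqrt{(\log p)/n}$ gives the theorem of Han, Tsay and Wu, with their estimator, tuning, scaling condition and probability bound.

**Corollary 3.1** (Theorem 3.3 of [3]). *In the setting of Theorem 3.2, take $\tau\asymp n^{1/4}(\log p)^{-1/4}(\log n)^{-1/2}$ and $\lambda=C_1(\log n)\sqrt{(\log p)/n}$. If*

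$$
\{(\log n)^{2\nu+1}+s^2\log n\}\sqrt{(\log p)/n}\le C_2,
$$

*then with probability at least $1-n^{-a}-p^{-a}$,*

$$
|\hat\beta-\beta^*|_2^2\le Cs\,\frac{(\log n)^2\log p}{n},\qquad
|\hat\beta-\beta^*|_1\le Cs\left(\frac{(\log n)^2\log p}{n}\right)^{1/2}.
$$

**Remark 3.2.** The choice $u=\sqrt{(\log p)/n}$ weakens the scaling condition and gives $|\hat\beta-\beta^*|_2^2\le Cs(\log p)/n$. This is the rate obtained in [16] for independent data.

## 4. Linear Regression

Let $Y_i=X_i^\top\beta^*+e_i$ with $\mathbb E(e_iX_i)=0$. For $r(z)=z^2/2$, the estimator (2) is the least squares Lasso on the truncated data. Assumption 2 holds with $M_3=0$, and $H=\mathbb EX_0X_0^\top$.

**Theorem 4.1.** *Suppose Assumptions 1 and 3 hold and $\sum_j|\beta_j^*|^\vartheta\le K_\vartheta$ for some $0\le\vartheta<1$, where $0^0=0$. Let $u\ge\sqrt{(\log p)/n}$ and $\tau\asymp\tau'\asymp u^{-1/2}$. There are constants $C_1,C_2,C$, independent of $u$ and $K_\vartheta$, such that if $\lambda=C_1u$ and $K_\vartheta u^{1-\vartheta}\le C_2$, then with probability at least $1-p^{-a}$,*

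$$
|\hat\beta-\beta^*|_2^2\le CK_\vartheta u^{2-\vartheta},\qquad
|\hat\beta-\beta^*|_1\le CK_\vartheta u^{1-\vartheta}.
$$

The choice $u=(\log n)\sqrt{(\log p)/n}$ is Theorem 4.1 of [3]. The choice $u=\sqrt{(\log p)/n}$ gives the i.i.d. rate of [2].

## 5. Discussion

It is asked in [3] whether the i.i.d. deviation bound can be attained under weak dependence without structure such as linearity. Theorem A.1 below shows that it can under geometric moment contraction, up to constants depending on $\rho$. As in [15], the variance proxy is the squared dependence adjusted norm rather than the long-run variance. The proof relies on independent innovations and makes no claim about general mixing sequences. We have not tried to optimize the power of $s$ in (6).

## References

[1] Fan, J., Liu, H., Sun, Q., and Zhang, T. I-LAMM for sparse learning: Simultaneous control of algorithmic complexity and statistical error. *The Annals of Statistics 46* (2018), 814–841.

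[2] Fan, J., Wang, W., and Zhu, Z. A shrinkage principle for heavy-tailed data: High-dimensional robust low-rank matrix recovery. *The Annals of Statistics 49* (2021), 1239–1266.

[3] Han, Y., Tsay, R. S., and Wu, W. B. High dimensional generalized linear models for temporal dependent data. *Bernoulli 29*, 1 (2023). doi:10.3150/21-BEJ1451.

[4] Heinrich, L. A method for the derivation of limit theorems for sums of $m$-dependent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete 60* (1982), 501–515.

[5] Jirak, M. Optimal Cramér-type moderate deviation principles, optimal transport and weak dependence. arXiv:2612.02925 (2026).

[6] Liu, L., and Zhang, D. A Bernstein-type inequality for high dimensional linear processes with applications to robust estimation of time series regressions. *Statistica Sinica 35* (2025), 151–170.

[7] Merlevède, F., Peligrad, M., and Rio, E. Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, IMS Collections 5 (2009), pp. 273–292.

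[8] Negahban, S. N., Ravikumar, P., Wainwright, M. J., and Yu, B. A unified framework for high-dimensional analysis of $M$-estimators with decomposable regularizers. *Statistical Science 27* (2012), 538–557.

[9] Stein, C. A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium* (1972), vol. 2, pp. 583–602.

[10] Tikhomirov, A. N. On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications 25* (1980), 790–809.

[11] van de Geer, S. A. High-dimensional generalized linear models and the Lasso. *The Annals of Statistics 36* (2008), 614–645.

[12] Wu, W. B. Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences 102* (2005), 14150–14154.

[13] Xu, H., Guerrier, S., Li, R., and Ke, Y. On tail-robust autocovariance matrix estimation for high-dimensional and potentially nonstationary time series. arXiv:2609.04418 (2026).

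[14] Zhang, C.-H., and Zhang, S. S. Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society, Series B 76* (2014), 217–242.

[15] Zhang, D. Robust estimation of the mean and covariance matrix for high dimensional time series. *Statistica Sinica 31* (2021), 797–820.

[16] Zhu, Z., and Zhou, W. Taming heavy-tailed features by shrinkage. arXiv:1710.09020.

## Appendix A: Concentration Inequalities

We use the standard finite-window decomposition, which also appears in Appendix A of [3]. For a square integrable causal process $(Z_i)$ and $k\ge0$, put

$$
D_{i,k}=\mathbb E(Z_i\mid\varepsilon_{i-k},\dots,\varepsilon_i)-\mathbb E(Z_i\mid\varepsilon_{i-k+1},\dots,\varepsilon_i),
$$

where the second term is $\mathbb EZ_i$ when $k=0$. Each $D_{i,k}$ has mean zero and is independent of $(\varepsilon_m)_{m<i-k}$. Moreover,

$$
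Z_i-\mathbb EZ_i=\sum_{k\ge0}D_{i,k},\qquad \|D_{i,k}\|_q\le\delta_{k,q}(Z)\quad(q\ge2). \tag{7}
$$

The series converges almost surely and in $L^2$ by martingale convergence. The inequality follows from stationarity and Jensen's inequality, because $D_{k,k}=\mathbb E(Z_k-Z_{k,\{0\}}\mid\varepsilon_0,\dots,\varepsilon_k)$.

The next proof rests on one observation. If the summands are bounded by $b$, deleting the last $k$ of them from an exponent costs a factor $e^{bk}$, and for small $b$ the geometric decay of $\|D_{i,k}\|_2$ absorbs this cost. Deleting nearby summands to gain independence is a device of Stein [9] and Tikhomirov [10]. Recursions in $n$ for transforms of $m$-dependent sums go back to Heinrich [4]; see [5] for a recent use in moderate deviations.

**Theorem A.1.** *Let $(Z_i)$ be causal with mean zero, $S_n=Z_1+\dots+Z_n$, and $\delta_k=\delta_{k,2}(Z)$.*

*(i) If $|Z_i|\le b\le1$ and $V=\sum_{k\ge0}(k+1)e^{bk}\delta_k<\infty$, then $\mathbb Ee^{S_n}\le(1+V^2)^n$ for all $n\ge1$.*

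*(ii) If $|Z_i|\le M$ and $\delta_k\le\Lambda\rho^k$ for all $k$, where $0<\rho<1$, then for $x>0$,*

$$
\mathbb P(|S_n|\ge x)\le2\exp\left(-\frac{c_\rho x^2}{n\Lambda^2+Mx}\right),\qquad c_\rho=\frac{(1-\rho)^4}{64}.
$$

**Proof.** (i) Set $S_m=0$ for $m\le0$, and let $\sigma=\sum_{k\ge0}e^{bk}\delta_k\le V$. Assume inductively that $\mathbb Ee^{S_m}\le G:=(1+V^2)^{n-1}$ for all $m<n$. This is true for $n=1$.

Let $m<n$ and $j>m$. Then $S_m\le S_{m-k}+bk$, and $S_{m-k}$ is independent of $D_{j,k}$. Hence, by (7),

$$
\|Z_je^{S_m/2}\|_2\le\sum_{k\ge0}e^{bk/2}\|D_{j,k}\|_2\,\|e^{S_{m-k}/2}\|_2\le\sigma\sqrt G. \tag{8}
$$

Now fix $k\ge0$ and take $m=n-k-1$, so that the centered variable $D_{n,k}$ is independent of $S_m$. Using $|e^z-1|\le|z|e^{|z|}$, the Cauchy–Schwarz inequality and (8),

$$
\begin{aligned}
\mathbb E[D_{n,k}e^{S_{n-1}}]
&=\mathbb E\big[D_{n,k}e^{S_m}(e^{S_{n-1}-S_m}-1)\big]\\
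&\le e^{bk}\sum_{j=m+1}^{n-1}\|D_{n,k}e^{S_m/2}\|_2\,\|Z_je^{S_m/2}\|_2
\le ke^{bk}\delta_k\,\sigma G.
\end{aligned}
$$

Summing over $k$ gives $\mathbb E[Z_ne^{S_{n-1}}]\le(V-\sigma)\sigma G$. Also, (8) gives $\mathbb E[Z_n^2e^{S_{n-1}}]\le\sigma^2G$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$
\mathbb Ee^{S_n}\le\mathbb E\big[(1+Z_n+Z_n^2)e^{S_{n-1}}\big]\le(1+\sigma V)G\le(1+V^2)^n.
$$

(ii) Apply (i) to $(tZ_i)$ with $b=(1-\rho)/2$ and $0<t\le b/M$. Since $e^b\le\rho^{-1/2}$,

$$
V\le t\Lambda\sum_{k\ge0}(k+1)\rho^{k/2}\le\frac{4t\Lambda}{(1-\rho)^2}.
$$

Thus $\mathbb P(S_n\ge x)\le e^{vt^2-tx}$, where $v=16n\Lambda^2(1-\rho)^{-4}$. The admissible choice $t=x/(2v+Mx/b)$ bounds this by $\exp\{-x^2/(4v+2Mx/b)\}$. The same holds for $-S_n$, and the claim follows. $\square$

Let $\mathcal B=[-\tau',\tau']\times[-\tau,\tau]^p$ be the box containing the $\widetilde W_i$. The weighted Lipschitz condition below is a local form of the one in [6].

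**Lemma A.1.** *Suppose Assumption 1 and (3) hold. Let $f:\mathbb R^{p+1}\to\mathbb R$ be measurable, with $|f(0)|\le B$ and*

$$
|f(w)-f(w')|\le\sum_{l=0}^p\omega_l|w_l-w_l'|\qquad(w\in\mathcal B,\ w'\in\mathbb R^{p+1}), \tag{9}
$$

*where $\omega_l\ge0$ and $\sum_l\omega_l\le B$. Then for each $1\le j\le p$, with probability at least $1-p^{-a-3}$,*

$$
\left|\frac1n\sum_{i=1}^nf(\widetilde W_i)\widetilde X_{ij}-\mathbb E[f(W_0)X_{0j}]\right|\le\frac{CB}{\tau^2},
$$

*where $C$ depends only on $K,\rho,A,a$.*

**Proof.** By scaling, take $B=1$. Put $U_i=f(\widetilde W_i)\widetilde X_{ij}$. Taking $w'=0$ in (9) shows that $\|f(\widetilde W_i)\|_4\le1+K$ and $|U_i|\le2A\tau^2$. Truncation is 1-Lipschitz, so (9) and the inequalities of Hölder and Minkowski give

$$
\delta_{k,2}(U)\le K\rho^k\cdot K+(1+K)\cdot K\rho^k=:\Lambda\rho^k.
$$

Theorem A.1(ii), with $M=4A\tau^2$ and $x=tn\tau^{-2}$, now yields

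$$
\mathbb P\left(\Big|\frac1n\sum_{i=1}^nU_i-\mathbb EU_0\Big|\ge\frac t{\tau^2}\right)
\le2\exp\left(-\frac{c_\rho t^2}{\Lambda^2+4At}\cdot\frac n{\tau^4}\right).
$$

Since $n\tau^{-4}\ge A^{-4}\log p$, this is at most $p^{-a-3}$ for a large enough constant $t$.

For the bias, the inequality $|x-T_\tau(x)|\le|x|^3/\tau^2$ gives $\|W_{0l}-\widetilde W_{0l}\|_{4/3}\le A^2K^3\tau^{-2}$ for every $l$. By Hölder's inequality and (9),

$$
\begin{aligned}
|\mathbb EU_0-\mathbb E[f(W_0)X_{0j}]|
&\le\|f(\widetilde W_0)-f(W_0)\|_{4/3}\|X_{0j}\|_4+\|f(\widetilde W_0)\|_4\|\widetilde X_{0j}-X_{0j}\|_{4/3}\\
&\le(1+2K)A^2K^3\tau^{-2}.\qquad\square
\end{aligned}
$$

## Appendix B: Proofs of Main Theorems

**Proof of Lemma 3.1.** Write $w=(y,x)$. The following functions satisfy the hypotheses of Lemma A.1.

| $f(w)$ | $B$ |
|---|---|
| $r'(x^\top\beta^*)-y$ | $\lvert r'(0)\rvert+1+M_2L$ |
| $r''(x^\top\beta^*)\,x_k$ | $M_2+M_3L\tau\le C/\eta$ |
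| $T_\tau(x_j)\,\lvert T_\tau(x_j)\rvert$ | $2\tau$ |

For the second row, note that when $|x_k|\le\tau$,

$$
|f(w)-f(w')|\le M_3\tau\sum_{l=1}^p|\beta_l^*||x_l-x_l'|+M_2|x_k-x_k'|.
$$

The expectations $\mathbb E[f(W_0)X_{0j}]$ in the three rows are, respectively, zero by (1), equal to $H_{jk}$, and at most $K^3$. A union bound over $p^2+2p\le p^3$ events shows that, with probability at least $1-p^{-a}$,

$$
|\nabla\mathcal R_n(\beta^*)|_\infty\le\frac C{\tau^2},\qquad
|\nabla^2\mathcal R_n(\beta^*)-H|_\infty\le\frac C{\eta\tau^2},\qquad
\max_j\frac1n\sum_{i=1}^n|\widetilde X_{ij}|^3\le C.
$$

By Minkowski's inequality, the last bound implies $n^{-1}\sum_i|\widetilde X_i^\top\Delta|^3\le C|\Delta|_1^3$ for every $\Delta$. Taylor's formula gives

$$
r(z+h)\ge r(z)+r'(z)h+\tfrac12r''(z)h^2-\tfrac16M_3|h|^3.
$$

Put $z=\widetilde X_i^\top\beta^*$ and $h=\widetilde X_i^\top\Delta$, and average over $i$. On the event above,

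$$
\mathcal R_n(\beta^*+\Delta)-\mathcal R_n(\beta^*)
\ge\frac\kappa2|\Delta|_2^2-\frac{C|\Delta|_1}{\tau^2}\left(1+\frac{|\Delta|_1}\eta+M_3\tau^2|\Delta|_1^2\right).
$$

For $|\Delta|_1\le\eta$, the bracket is at most $2+M_3$. $\square$

**Proof of Theorem 3.1.** Work on the event (4), and consider the convex function

$$
F(\Delta)=\mathcal R_n(\beta^*+\Delta)-\mathcal R_n(\beta^*)+\lambda(|\beta^*+\Delta|_1-|\beta^*|_1).
$$

Let $\gamma=2\vee(4/\kappa)$. For real $b$ and $d$,

$$
\lambda(|b+d|-|b|)\ge\lambda|d|-2\lambda(|b|\wedge|d|)
\ge\lambda|d|-\frac\kappa4d^2-\gamma\lambda(|b|\wedge\lambda).
$$

The last step is immediate if $|b|\le\lambda$. Otherwise it follows from $2\lambda|d|\le\kappa d^2/4+4\lambda^2/\kappa$. Sum over the coordinates and add (4). Since $C_0\tau^{-2}\le\lambda/2$,

$$
F(\Delta)\ge\frac\kappa4|\Delta|_2^2+\frac\lambda2|\Delta|_1-\gamma s_\lambda\lambda^2
\qquad(|\Delta|_1\le\eta). \tag{10}
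$$

We localize by convexity, as in [11]. Take $c=1/(4\gamma)$. Then (10) shows that $F>0$ on the sphere $|\Delta|_1=\eta$. Since $F$ is convex and $F(0)=0$, it is also positive outside that sphere. Hence $F$ attains its minimum, and every minimizer $\hat\Delta=\hat\beta-\beta^*$ satisfies $|\hat\Delta|_1<\eta$ and $F(\hat\Delta)\le0$. Now (10) gives (5). $\square$

**Proof of Theorem 3.2.** First consider the estimator with $\tau'=\tau$. By (6), $u\le C_2$, so (3) holds when $C_2$ is small. Fix $C_1$ so large that $\lambda\ge2C_0\tau^{-2}$. Since $s_\lambda\le s$ and $\eta\ge1/\tau$,

$$
s_\lambda\lambda/\eta\le s\lambda\tau\le Cs\sqrt u\le C\sqrt{C_2}.
$$

For small $C_2$, Theorem 3.1 therefore gives the stated bounds for this estimator, with probability at least $1-p^{-a}$.

The objectives with $\tau'=\tau$ and $\tau'=\infty$ coincide unless $\max_{1\le i\le n}|Y_i|>\tau$. Take $q=(a+2)\log n\ge2$. By (7) and (6),

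$$
\|Y_0\|_q\le K+K'q^\nu\le C(\log n)^\nu\le C\sqrt{C_2/u}\le\tau/e
$$

when $C_2$ is small enough. Markov's inequality then gives

$$
\mathbb P\Big(\max_{1\le i\le n}|Y_i|>\tau\Big)\le ne^{-q}\le n^{-a}.\qquad\square
$$

**Proof of Theorem 4.1.** Here $\eta=1$, and $s_\lambda\le K_\vartheta\lambda^{-\vartheta}$ because $1\wedge x\le x^\vartheta$ for $x\ge0$. It therefore suffices to prove (5). Choose $A$ so that (3) holds, except possibly for the condition $\tau\ge1$. Then take $C_1$ so large that $\lambda\tau^2\ge(2C_0)\vee A\vee L$, and $C_2$ so small that $K_\vartheta\lambda^{1-\vartheta}\le c$. If $\tau\ge1$, Theorem 3.1 gives (5).

In the degenerate case $\tau<1$, we have $|\nabla\mathcal R_n(0)|_\infty\le\tau\tau'<A\le\lambda$, so $\hat\beta=0$. Also $|\beta_j^*|\le L\le\lambda$ for all $j$, so (5) holds with $C=1$. $\square$
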